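# Convexification of Stochastic Ordering by Symmetric Spreads

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dentcheva and Ruszczyński proved that, on a nonatomic probability space, the integrable random variables dominating a given integrable outcome in the second order form the closed convex hull of those dominating it in the first order. We give a short proof based on one explicit operation: a random variable is moved up or down, with equal probabilities, by the slack in its own dominance constraint. The proof uses no quantiles, rearrangements, doubly stochastic matrices or separation theorems.

**Keywords:** Stochastic Dominance, Convex Hull, Martingale.

## 1 Dominance Relations

First and second order stochastic dominance are standard ways of comparing random outcomes in statistics [9] and economics [8, 10]. Let $\mathcal L_1$ be the space of integrable real random variables on a probability space $(\Omega,\mathcal F,\mathbb P)$, with the norm $\|X\|=\mathbb E|X|$. Write $F(X;\eta)=\mathbb P[X\le\eta]$ and $t_+=\max(t,0)$. By Fubini's theorem,

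$$
\int_{-\infty}^{\eta}F(X;\alpha)\,d\alpha=\mathbb E(\eta-X)_+ ,
$$

so for $X,Y\in\mathcal L_1$ the two relations can be written as

$$
\begin{aligned}
X\succeq_{(1)}Y &\iff F(X;\eta)\le F(Y;\eta) &&\text{for all }\eta\in\mathbb R,\\
X\succeq_{(2)}Y &\iff \mathbb E(\eta-X)_+\le \mathbb E(\eta-Y)_+ &&\text{for all }\eta\in\mathbb R.
\end{aligned}
$$

Dentcheva and Ruszczyński [4, Theorem 2] showed that, on a nonatomic space, the constraint $X\succeq_{(2)}Y$ defines the closed convex hull of the set defined by $X\succeq_{(1)}Y$. Their proof discretizes both variables and applies the theorems of Hardy–Littlewood–Pólya and Birkhoff. It then lifts the resulting permutations by conditional quantiles, and finally removes a continuity assumption on the distribution of $Y$.

The counterpart of this result for equal means goes back to Ryff [11, 12] and Day [3]. The shortest earlier route known to us is the duality argument of rearrangement theory; see [2, 7] for its tools. One separates $X$ from the hull by a bounded random variable and represents the latter as a monotone function of a uniform variable on $\Omega$. A contradiction then follows from the Hardy–Littlewood inequality, the quantile characterization of $\succeq_{(2)}$, and Hardy's lemma.

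In this paper we argue directly from the definitions. Apart from basic integration theory, we use two textbook facts, neither of which concerns stochastic ordering.

* *Halving* [13]. In a nonatomic probability space, every event is the union of two disjoint events of equal probability.
* *Martingale convergence* [16, Chapter 11]. A martingale bounded in $\mathcal L_1$ converges almost surely to an integrable random variable.

Several of the underlying ideas are classical. Strassen [14] related convex ordering to martingales, and Rothschild and Stiglitz [10] related it to successive mean-preserving spreads. Dubins [5] and Chacon and Walsh [1] reached a prescribed distribution by repeated two-point splitting. The construction in [1], which keeps track of integrated distribution functions (potentials), is the closest to ours. Edgar [6] used convergent martingales to reach the extreme points of a convex set.

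Our contribution is the step in Lemma 1, of which we know no earlier use. Because it is symmetric, it yields convex combinations on the given probability space. Because its length controls the distance to the target distribution, the limit is identified at once.

## 2 Spreads Preserving Dominance Constraints

Fix a reference outcome $Y\in\mathcal L_1$ and put

$$
A_{(i)}(Y)=\{X\in\mathcal L_1: X\succeq_{(i)}Y\},\qquad i=1,2.
$$

If either set contains $X$, it contains every integrable $X'\ge X$. For $X\in\mathcal L_1$ we define the *slack*

$$
g_X(\eta)=\mathbb E(\eta-Y)_+-\mathbb E(\eta-X)_+=\int_{-\infty}^{\eta}\big[F(Y;\alpha)-F(X;\alpha)\big]\,d\alpha .
$$

Thus $X\in A_{(2)}(Y)$ if and only if $g_X\ge0$. The two expressions for $g_X$ give, respectively,

$$
|g_X(\eta)|\le\|X-Y\|,\qquad |g_X(\eta)-g_X(\xi)|\le|\eta-\xi|,\qquad \eta,\xi\in\mathbb R. \tag{1}
$$

A *fair sign* is a random variable taking the values $1$ and $-1$ with probability $1/2$ each.

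**Lemma 1** *If $X\in A_{(2)}(Y)$ and $S$ is a fair sign independent of $X$, then both variables $X\pm S\,g_X(X)$ belong to $A_{(2)}(Y)$.*

**Proof.** Let $X'$ be either of them; it is integrable by (1). For $t\in\mathbb R$ and $c\ge0$, checking the cases $|t|\ge c$ and $|t|<c$ gives

$$
\tfrac12(t-c)_++\tfrac12(t+c)_+=t_++\tfrac12(c-|t|)_+ .
$$

Take $t=\eta-X$ and $c=g_X(X)$. By (1) and the nonnegativity of $g_X$, we have $(c-|t|)_+\le g_X(\eta)$. Taking expectations and using independence, we obtain

$$
\mathbb E(\eta-X')_+\le\mathbb E(\eta-X)_++\tfrac12 g_X(\eta)\le\mathbb E(\eta-Y)_+ . \qquad\square
$$

The step $g_X(X)$ can be small on average only if the distribution of $X$ is close to that of $Y$. The computation showing this is a form of the known identity between Cramér's distance and the energy distance (see [15]).

**Lemma 2** *If $X\in A_{(2)}(Y)$, then*

$$
\int_{\mathbb R}\big[F(Y;\eta)-F(X;\eta)\big]^2\,d\eta\le\mathbb E\,g_X(X).
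$$

**Proof.** The integral formula for $g_X$ gives

$$
g_X(X)-g_X(Y)=\int_{\mathbb R}\big[F(Y;\eta)-F(X;\eta)\big]\big(\mathbf 1_{\{Y\le\eta\}}-\mathbf 1_{\{X\le\eta\}}\big)\,d\eta .
$$

The absolute value of the integrand has integral at most $|X-Y|$, so Fubini's theorem applies. Take expectations and use $g_X(Y)\ge0$. $\square$

## 3 Convexification

We now repeat the step of Lemma 1, always choosing the sign that leads farther from the convex hull of $A_{(1)}(Y)$. The sequence nevertheless approaches this hull, so it must have started in its closure.

**Theorem 1** ([4]) *For every nonatomic probability space and every $Y\in\mathcal L_1$,*

$$
A_{(2)}(Y)=\overline{\operatorname{conv}}\,A_{(1)}(Y),
$$

*where the closure is taken in the norm of $\mathcal L_1$.*

**Proof.** Each functional $X\mapsto\mathbb E(\eta-X)_+$ is convex and continuous on $\mathcal L_1$, so $A_{(2)}(Y)$ is convex and closed. It contains $A_{(1)}(Y)$, as we see by integrating the distribution functions. This proves the inclusion $\supseteq$.

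Let $d(X)$ be the $\mathcal L_1$-distance from $X$ to $\operatorname{conv}A_{(1)}(Y)$. The function $d$ is convex and continuous, and we must show that it vanishes on $A_{(2)}(Y)$. If $X\in A_{(2)}(Y)$, then the variables $\lceil kX\rceil/k\ge X$ belong to $A_{(2)}(Y)$ and converge uniformly to $X$ as $k\to\infty$. It therefore suffices to prove that $d(X_0)=0$ for every $X_0\in A_{(2)}(Y)$ with countably many values.

Suppose that $X_0,\dots,X_n\in A_{(2)}(Y)$ have been defined and take countably many values. Halve each event $\{X_0=x_0,\dots,X_n=x_n\}$, and let $S_n$ equal $1$ on one half and $-1$ on the other. Then $S_n$ is a fair sign independent of $(X_0,\dots,X_n)$. The two variables

$$
X_n\pm S_n\,g_{X_n}(X_n)
$$

take countably many values and belong to $A_{(2)}(Y)$ by Lemma 1. Their midpoint is $X_n$ and $d$ is convex, so one of them, which we call $X_{n+1}$, satisfies

$$
d(X_{n+1})\ge d(X_n). \tag{2}
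$$

The sequence $(X_n)$ is a martingale. It is bounded in $\mathcal L_1$, because dominance at $\eta=0$ gives

$$
\|X_n\|=\mathbb EX_n+2\,\mathbb E(-X_n)_+\le\mathbb EX_0+2\,\mathbb E(-Y)_+ .
$$

Hence $X_n$ converges almost surely to some $V\in\mathcal L_1$. The steps $g_{X_n}(X_n)=|X_{n+1}-X_n|$ then tend to zero almost surely. They are uniformly bounded by (1), so their expectations tend to zero as well. Moreover, $F(X_n;\eta)\to F(V;\eta)$ for all but countably many $\eta$. Lemma 2 and Fatou's lemma yield

$$
\int_{\mathbb R}\big[F(Y;\eta)-F(V;\eta)\big]^2\,d\eta=0 .
$$

Distribution functions are right continuous, so $V$ has the distribution of $Y$.

It follows that $\max(V,X_n)\in A_{(1)}(Y)$. Together with (2), this gives, for all $n$ and $\eta$,

$$
d(X_0)\le d(X_n)\le\mathbb E(V-X_n)_+\le\mathbb E\big(V-\max(X_n,\eta)\big)_++\mathbb E(\eta-X_n)_+ . \tag{3}
$$

As $n\to\infty$, the first term on the right tends to zero by dominated convergence, with the bound $(V-\eta)_+$. The second term is at most $\mathbb E(\eta-Y)_+$, which tends to zero as $\eta\to-\infty$. Therefore $d(X_0)=0$. $\square$

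The estimate (3) involves only the positive part of $V-X_n$, because the martingale need not converge in $\mathcal L_1$.

**Example 1** Let $Y=0$ and $X_0=1$. Then $V=0$, while $\mathbb EX_n=1$ for every $n$.

When the means are equal, this loss does not occur, and the same argument recovers the nonatomic $\mathcal L_1$ case of the result of Ryff and Day.

**Corollary 1** ([3, 11, 12]) *Let the probability space be nonatomic and $Y\in\mathcal L_1$. If $X\in A_{(2)}(Y)$ and $\mathbb EX=\mathbb EY$, then $X$ lies in the closed convex hull of the random variables distributed as $Y$.*

**Proof.** Let $d$ now be the distance to this hull, and put $X_0=\mathbb E\big[X\,\big|\,\lceil kX\rceil\big]$. This variable takes countably many values, has mean $\mathbb EY$, satisfies $\|X_0-X\|\le1/k$, and belongs to $A_{(2)}(Y)$ by Jensen's inequality. Construct $X_n$ and $V$ as above; the construction used only the convexity of $d$. The last inequality in (3) again gives $\mathbb E(V-X_n)_+\to0$. Since $\mathbb EX_n=\mathbb EV$,

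$$
d(X_0)\le d(X_n)\le\|V-X_n\|=2\,\mathbb E(V-X_n)_+\to0 .
$$

Thus $d(X)\le1/k$ for every positive integer $k$. $\square$

## References

[1] R.V. Chacon and J.B. Walsh, One-dimensional potential embedding, *Séminaire de Probabilités X*, Lecture Notes in Mathematics 511, Springer, Berlin, 1976, 19–23.

[2] R.-A. Dana, A representation result for concave Schur concave functions, *Mathematical Finance* 15 (2005) 613–634.

[3] P.W. Day, Decreasing rearrangements and doubly stochastic operators, *Trans. Amer. Math. Soc.* 178 (1973) 383–392.

[4] D. Dentcheva and A. Ruszczyński, Convexification of stochastic ordering, *Comptes Rendus Acad. Bulgare Sci.* 57 (2004), No. 3, 5–10.

[5] L.E. Dubins, On a theorem of Skorohod, *Ann. Math. Statistics* 39 (1968) 2094–2097.

[6] G.A. Edgar, A noncompact Choquet theorem, *Proc. Amer. Math. Soc.* 49 (1975) 354–358.

[7] H. Föllmer and A. Schied, *Stochastic Finance: An Introduction in Discrete Time*, 4th ed., De Gruyter, Berlin, 2016.

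[8] J. Hadar and W. Russell, Rules for ordering uncertain prospects, *American Economic Review* 59 (1969) 25–34.

[9] E. Lehmann, Ordered families of distributions, *Ann. Math. Statistics* 26 (1955) 399–419.

[10] M. Rothschild and J.E. Stiglitz, Increasing risk: I. A definition, *J. Economic Theory* 2 (1970) 225–243.

[11] J.V. Ryff, Orbits of $L^1$-functions under doubly stochastic transformations, *Trans. Amer. Math. Soc.* 117 (1965) 92–100.

[12] J.V. Ryff, Extreme points of some convex subsets of $L^1(0,1)$, *Proc. Amer. Math. Soc.* 18 (1967) 1026–1034.

[13] W. Sierpiński, Sur les fonctions d'ensemble additives et continues, *Fundamenta Mathematicae* 3 (1922) 240–246.

[14] V. Strassen, The existence of probability measures with given marginals, *Ann. Math. Statistics* 36 (1965) 423–439.

[15] G.J. Székely and M.L. Rizzo, Energy statistics: A class of statistics based on distances, *J. Statist. Plann. Inference* 143 (2013) 1249–1272.

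[16] D. Williams, *Probability with Martingales*, Cambridge University Press, Cambridge, 1991.
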